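# Wigner–Dyson and Poisson statistics in steady states of random Lindblad operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the level statistics of the steady state of a random Lindblad operator on $N$ levels. The jump operators are independent complex Ginibre matrices, with rates bounded by a fixed multiple of the mean rate. Their number must exceed a sufficiently large constant and is otherwise arbitrary. The Hamiltonian is independent of them and satisfies a non-clustering condition, which holds for GUE, independent and equidistant levels. Let $\omega$ be its energy scale in units of the total dissipation rate. We prove that the spacing ratios of the steady state, averaged over its spectrum, have GUE statistics if $\omega=o(N)$ and Poisson statistics if $\omega\ge N^{1+\delta}$ for a fixed $\delta>0$. In the second regime almost all its eigenvectors approach energy eigenstates. The results cover the ensemble of Denisov, Laptyeva, Tarnowski, Chruściński and Życzkowski, and establish for these ensembles the crossover found numerically by Sá, Ribeiro and Prosen.

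---

*Introduction.* An $N$-level system coupled to a memoryless environment evolves under a Lindblad operator,
$$
\mathcal L(\rho)=-i[H,\rho]+\sum_{a=1}^k\gamma_a\Big(V_a\rho V_a^\dagger-\tfrac12\{V_a^\dagger V_a,\rho\}\Big).\tag{1}
$$
Generically it relaxes to a unique steady state, the density matrix with $\mathcal L(\rho)=0$. Prosen and Žnidarič [1] conjectured that the eigenvalues of this matrix detect integrability: their spacings should be Poissonian in integrable cases and follow random matrix theory otherwise.

Denisov, Laptyeva, Tarnowski, Chruściński and Życzkowski [2] proposed random Lindblad operators as the reference ensemble for dissipative quantum chaos and found their lemon-shaped spectrum. Spectra and gaps of such generators have since been studied extensively [3–6]; see [7] for a review. One of the two further tasks set in [2] was to find the spectral properties of the steady states.

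Sá, Ribeiro and Prosen [5] addressed this task numerically. They observed the statistics of the Gaussian Unitary Ensemble (GUE) at strong dissipation and a crossover to Poisson statistics at very weak dissipation. Random Kraus maps behave similarly [8], and steady-state spectra of quadratic fermionic models are studied in [9]. The closest rigorous result we know is that the invariant state of a random channel approaches the maximally mixed state [10]. We know of no proof of either type of level statistics for the steady state of a random Lindblad operator.

The obstacle is that $\rho$ is given only implicitly, as the null vector of a non-normal matrix of order $N^2$. Its entries are dependent, and they are rational functions of the data whose degree grows with $N$. Universality theorems for Wigner matrices [11] and for fixed polynomials in random matrices [12, 13] therefore do not apply.

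In this Letter we prove both types of statistics and locate the change between them up to a factor $N^{o(1)}$. It occurs when the dissipation rate falls to the level spacing of $H$. We first define the ensemble and state the theorem. We then explain the threshold with a matrix model and state the estimate on which the proof rests. Complete proofs are in the Supplemental Material.

*Random Lindblad operators.* Fix $\kappa\ge1$. Let $V_1,\dots,V_k$ be independent $N\times N$ matrices with independent centered complex Gaussian entries of variance $1/(kN)$. The rates are deterministic and satisfy
$$
0\le\gamma_a\le\kappa,\qquad \sum_a\gamma_a=k .\tag{2}
$$
The total dissipation rate is then one. We write $\overline{\gamma^2}=k^{-1}\sum_a\gamma_a^2$.

The Hamiltonian is independent of the jump operators and has eigenvalues $E_i$ and eigenvectors $e_i$. The mean number of its levels within one linewidth is
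$$
W_H=\frac1N\sum_{i,j}\frac1{1+(E_i-E_j)^2}\in[1,N].\tag{3}
$$

For level statistics we take $H=\omega H_0$, where $\omega=\omega_N\ge0$ and $H_0$ is *regular*. This means that $\|H_0\|\le C$ with probability tending to one, and that the number $n_I$ of its eigenvalues in any interval $I$ obeys
$$
\mathbb E\binom{n_I}{j}\le C_j(N|I|)^j,\qquad j=2,3,\dots\tag{4}
$$
Equidistant levels $i/N$ are regular, and so are independent levels with a bounded, compactly supported density. The GUE is regular by Hadamard's inequality for its correlation determinants.

*Level statistics.* We use spacing ratios [14], as in [5], since they require no unfolding. Let $s_1,s_2,\dots$ be the consecutive eigenvalue gaps of $\rho$. For a bounded Lipschitz function $\phi$ on $\mathbb R^m$ put
$$
\phi_i(s)=\phi\Big(\log\frac{s_{i+1}}{s_i},\dots,\log\frac{s_{i+m}}{s_{i+m-1}}\Big),\qquad
\langle\phi\rangle_\rho=\frac1N\sum_{i=1}^{N-m-1}\phi_i(s).\tag{5}
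$$
We say that $\rho$ has *GUE statistics* if, for every $m$ and $\phi$, this average converges in probability to its value for the sine process. *Poisson statistics* is defined in the same way with independent exponential gaps.

**Theorem.** *For every $\kappa$ there is a constant $k_0$ such that the following holds as $N\to\infty$, for any sequence $k=k_N\ge k_0$ and any rates satisfying (2).*

*(a) For any Hamiltonian independent of the jump operators, with probability tending to one the steady state is unique, $\|N\rho-\mathbb 1\|\le Ck^{-1/2}$, and*
$$
\operatorname{Tr}\rho^2-\frac1N=\big(1+O(k^{-1/2})+o(1)\big)\,\frac{2\,\overline{\gamma^2}\,W_H}{kN^2}.\tag{6}
$$

*(b) If $H=\omega H_0$ with $H_0$ regular and $\omega=o(N)$, then $\rho$ has GUE statistics. This includes the purely dissipative case $H=0$.*

*(c) If $H=\omega H_0$ with $H_0$ regular and $\omega\ge N^{1+\delta}$ for a fixed $\delta>0$, then $\rho$ has Poisson statistics. Its eigenvectors $u_n$ satisfy $N^{-1}\sum_{n,i}|\langle e_i,u_n\rangle|^4\to1$ in probability.*

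*The same conclusions hold for the ensemble of [2], which has $k=N^2-1$ traceless jump operators and a Wishart Kossakowski matrix of trace $N$.*

The weight of the unitary part in [2] is $\alpha=N\omega$, so the threshold lies at $\alpha=N^{2+o(1)}$. For fixed $k$, the scale $\omega\sim N$ is the crossover scale $g_{\rm eff}N^{1/2}\sim1$ observed in [5]. Parts (b) and (c) also hold for $-\log\rho$, the matrix used there. Indeed, $N\rho$ has its spectrum in $[1/2,2]$ and almost all its gaps tend to zero.

The level statistics of $H$ plays no role. A Poissonian Hamiltonian gives a GUE steady state in regime (b), and a GUE Hamiltonian gives a Poissonian steady state in regime (c).

*Random matrix model.* The following heuristic explains the threshold; it is not used in the proofs. To first order around the maximally mixed state,
$$
(N\rho-\mathbb 1)_{ij}\approx\frac{\big(\sum_a\gamma_a[V_a,V_a^\dagger]\big)_{ij}}{1+i(E_i-E_j)} .\tag{7}
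$$
Replace the numerator by a GUE matrix. The variances then decay like $(1+\omega^2|i-j|^2/N^2)^{-1}$. This is the critical power-law random banded matrix of Mirlin et al. [15], with bandwidth $N/\omega$. It is expected to have GUE statistics for a wide band and Poisson statistics for a narrow one.

The terms neglected in (7) are in general much larger than the level spacing. We therefore work with the exact law of $\rho$ and show that it is as smooth as the Gaussian model predicts. Put
$$
x=\sqrt{kN}\,(N\rho-\mathbb 1)+\zeta N^{-1/2}\mathbb 1,\qquad |X|_H=\|X\|_2+\|[H,X]\|_2 ,\tag{8}
$$
where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. The independent standard Gaussian $\zeta$ removes the trace constraint and changes neither gaps nor eigenvectors.

**Proposition.** *Let $k\ge k_0$, let $N$ be large, and let $H$ be any deterministic Hamiltonian. There are functions $0\le F\le\tilde F$ on the Hermitian matrices such that $F$ is a Schwartz function, $\tilde F\,dx$ is dominated by the law of $x$, $\int F\ge1-Ce^{-cN}$, and*
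$$
(\partial_X+t)^2F\ \ge\ -C\,|X|_H^2\,\tilde F\tag{9}
$$
*for every Hermitian $X$ and real $t$. The constants depend only on $\kappa$.*

Up to the exponentially small mass of $\tilde F-F$, this says that $\partial_X^2\log F\ge-C|X|_H^2$. Both regimes follow from it. For $\omega=o(N)$ the density is smooth in every direction on the scale of the level spacing, so level repulsion determines the local statistics. For $\omega\ge N^{1+\delta}$ we use only the directions commuting with $H$. They act like the random potential in an Anderson model.

*Conclusions.* For the ensembles considered here, the level statistics of the steady state is decided by the ratio of the dissipation rate to the level spacing of the Hamiltonian. In particular, Poisson statistics of a steady state does not by itself indicate integrability.

Three limitations remain. We have not computed $k_0$, and the case $k=2$ simulated in [5] is not covered. Our statements concern averages over the spectrum. Finally, the window from $\omega\sim N$ to $\omega=N^{1+o(1)}$ is open; model (7) suggests critical statistics and multifractal eigenvectors at $\omega\sim N$.

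---

## Supplemental Material

### A. Notation and Gaussian estimates

Let $\mathbb H$ be the space of Hermitian matrices and $\mathbb H_0$ its traceless subspace. Put $\operatorname{tr}=N^{-1}\operatorname{Tr}$ and $P(X)=\operatorname{tr}(X)\mathbb 1$. We write $\|\cdot\|_p$ for Schatten norms and $\|\cdot\|$ for the operator norm. The same symbols are used for superoperators acting on Hilbert–Schmidt space.

Until Sec. F the Hamiltonian is deterministic, and matrix entries refer to its eigenbasis. In Secs. A–C constants depend only on $\kappa$. An event is *typical* if its probability is at least $1-Ce^{-cN}$.

Regard $V=(V_1,\dots,V_k)$ as an $N\times kN$ matrix with Hilbert–Schmidt norm $|V|$. We use these standard facts [16]:

- A 1-Lipschitz function of $V$ deviates from its mean by more than $t$ with probability at most $2e^{-kNt^2}$.
- The $t$-neighbourhood of a set of probability at least $1/2$ has probability at least $1-e^{-kNt^2}$.
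- A real Lipschitz function on a subset extends to the whole space with the same constant.
- There is a net of at most $9^{2N}$ unit vectors $v$ with $\|X\|\le2\max_v|\langle v,Xv\rangle|$ for all $X\in\mathbb H$.

Define
$$
\Phi(X)=\sum_a\gamma_aV_aXV_a^\dagger,\qquad A=\Phi^\dagger(\mathbb 1),\qquad B=\Phi(\mathbb 1),\qquad g=(VV^\dagger)^{1/2},
$$
$$
d=\|\Phi-P\|+\|A-\mathbb 1\|+\|B-\mathbb 1\|+\|g-\mathbb 1\|.
$$
On $\{d<1/2\}$ the completely positive maps $\Phi$ and $\Phi^\dagger$ are bounded by 2 in every Schatten norm.

A dot denotes the derivative along a variation $\dot V$. The block row and block column formed by the matrices $\sqrt{\gamma_a}V_a$ have squared norms $\|B\|$ and $\|A\|$. Hence on $\{d<1/2\}$
$$
\|\dot\Phi(X)\|_2+\|\dot\Phi^\dagger(X)\|_2\le C\|X\|\,|\dot V|,\qquad \|\dot g\|_2\le C|\dot V| .\tag{S1}
$$
In particular, $d$ is $C$-Lipschitz along segments in this set.

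**Lemma 1.** *For each deterministic $D\in\mathbb H$, typically $\|(\Phi-P)D\|\le C\|D\|/\sqrt k$. For large $k$, typically $d\le C/\sqrt k$.*

*Proof.* For a unit vector $v$, the variable $\langle v,\Phi(D)v\rangle$ is a linear combination of $kN$ independent standard exponential variables. The coefficients have modulus at most $\kappa\|D\|/(kN)$, and the mean is $\operatorname{tr}D$. Bernstein's inequality and the net prove the first claim. The same argument bounds $A-\mathbb 1$, $B-\mathbb 1$ and $g^2-\mathbb 1$.

For $\|\Phi-P\|$ we use Pisier's moment comparison [17]. Let $V'$ be an independent copy of $V$, and put $T=\sum_a\gamma_aV_a\otimes\overline{V'_a}$. Since $\mathbb E\Phi=P$, symmetrization followed by a rotation of $(V,V')$ through $\pi/4$ gives $\mathbb E\|\Phi-P\|\le2\mathbb E\|T\|$.

By Wick's formula, each moment $\mathbb E\operatorname{Tr}V_{a_1}V_{a_2}^\dagger\cdots V_{a_{2N}}^\dagger$ lies between $0$ and $\mathfrak m=\mathbb E\operatorname{Tr}(V_1V_1^\dagger)^N\le(C/k)^N$. The sum of all these moments is $k^N\mathfrak m$. Therefore
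$$
\mathbb E\operatorname{Tr}(TT^\dagger)^N\le\kappa^{2N}k^N\mathfrak m^2,
$$
and $\mathbb E\|T\|\le C/\sqrt k$. So $d\le C/\sqrt k$ on a set of probability at least $1/2$. Passing to its $k^{-1/2}$-neighbourhood proves the second claim. ∎

### B. Size of the steady state

Let $\varepsilon_0$ be a small constant, fixed in Sec. C before $k_0$ is chosen. Call an open set $\Omega$ *ample* if, for some constant $\eta_0>0$, the set $\Omega^\circ$ of centres of open $\eta_0$-balls contained in $\Omega$ is typical. By Lemma 1 and the Lipschitz bound on $d$, the set $\Omega_1=\{d<\varepsilon_0\}$ is ample for large $k$.

Write $\mathcal L=-R^{-1}+P+\mathcal E$, where
$$
R(X)=\int_0^\infty e^{-t}e^{-itH}Xe^{itH}dt,\qquad
\mathcal E(X)=(\Phi-P)X-\tfrac12\{A-\mathbb 1,X\}.
$$
The map $R$ divides the entry $X_{ij}$ by $1+i(E_i-E_j)$, and it contracts all Schatten norms. Also $\|\mathcal E\|\le d$.

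On $\Omega_1$ the operator $\mathcal L-P$ therefore has an inverse of norm at most 2, and so does the restriction of $\mathcal L$ to $\mathbb H_0$. The steady state is unique, and $r=N\rho$ is a smooth function of $V$ satisfying
$$
r=\mathbb 1+R\mathcal E r,\qquad r-\mathbb 1=(1-R\mathcal E)^{-1}R(B-A),\qquad \|\dot r\|_2\le C\|r\|\,|\dot V|.\tag{S2}
$$
The last bound follows from $\mathcal L\dot r=-\dot{\mathcal L}r$ and (S1).

The operator $\mathcal E$ is small only on Hilbert–Schmidt space. The next lemma produces bounds in operator norm.

**Lemma 2.** *Let $\Omega\subset\Omega_1$ be ample, and let $u:\Omega\to\mathbb H$ be smooth with*
$$
\|\dot u\|_2\le C_1(1+\|u\|)|\dot V|,\qquad \|u\|\le C_1\big(1+\|(\Phi-P)u\|\big).
$$
*If $k$ exceeds a constant depending on $\kappa,C_1,\eta_0$, then typically $\|(\Phi-P)u\|\le C/\sqrt k$ and $\|u\|\le C$.*

*Proof.* Let $t$ be the smallest number for which $\{V\in\Omega^\circ:1+\|u\|\le t\}$ has probability at least $1/2$. The function $\log(1+\|u\|)$ is $C_1$-Lipschitz along segments in $\Omega$. So $\Omega'=\{V\in\Omega^\circ:1+\|u\|\le2t\}$ contains all points of $\Omega^\circ$ within a constant distance of that set. Hence $\Omega'$ is typical.

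On $\Omega'$ the map $u$ is $Ct$-Lipschitz in operator norm. For points closer than $\eta_0$ integrate along the segment, and for other points use $\|u\|\le2t$. Extend the functions $\langle v,uv\rangle$, for $v$ in the net, and apply concentration. We obtain a typical set on which any two values of $u$ differ by at most $Ct/\sqrt k$ in norm.

Fix one such value $D$. Lemma 1 for this $D$ and the bound $\|(\Phi-P)X\|\le3\|X\|$ show that typically $\|(\Phi-P)u\|\le Ct/\sqrt k$. The second hypothesis and the minimality of $t$ then give $t\le1+C_1+Ct/\sqrt k$. Thus $t\le C$ for large $k$. ∎

*Proof of part (a).* By (S2),
$$
\|r-\mathbb 1\|\le\|(\Phi-P)r\|+d\|r\|.
$$
Lemma 2 therefore applies to $u=r$, and typically $\|r-\mathbb 1\|\le C/\sqrt k$.

Wick's formula gives $\mathbb E|(B-A)_{ij}|^2=2\overline{\gamma^2}(1-\delta_{ij}/N)/(kN)$. Consequently
$$
\mathbb E\|R(B-A)\|_2^2=\big(1+O(N^{-1})\big)\,2\overline{\gamma^2}\,W_H/k.\tag{S3}
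$$
The squared gradient of $\|R(B-A)\|_2$ is at most $C(\|A\|+\|B\|)$, which has bounded mean. By the Gaussian Poincaré inequality its variance is $O(1/(kN))$, negligible compared with (S3). Since $\operatorname{Tr}\rho^2-1/N=\|r-\mathbb 1\|_2^2/N^2$, formula (6) follows from (S2) and Lemma 1. ∎

It also follows that $\Omega_2=\{V\in\Omega_1:d+\|r-\mathbb 1\|<\varepsilon_0\}$ is ample.

### C. Density of the steady state

#### 1. Change of variables

Write $V_a=gU_a$, so that $UU^\dagger=\mathbb 1$. The matrices $g$ and $U$ are independent, and $g^2$ is a Wishart matrix. The density of $g$ is therefore proportional to
$$
(\det g)^{2(k-1)N}e^{-kN\operatorname{Tr}g^2}\det\mathcal J,\qquad \mathcal J(Z)=\{g,Z\}.
$$
With $\Psi(X)=\sum_a\gamma_aU_aXU_a^\dagger$, the generator is
$$
\mathcal L_g(X)=-i[H,X]+g\Psi(X)g-\tfrac12\{\Psi^\dagger(g^2),X\}.
$$
The derivative of $\mathcal L_g(r)$ with respect to $g$, at fixed $r$, is
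$$
M_{g,r}(Z)=Z\Psi(r)g+g\Psi(r)Z-\tfrac12\big\{\Psi^\dagger(\{g,Z\}),r\big\}.
$$
Both maps take values in $\mathbb H_0$. Put $\hat{\mathcal L}=\mathcal L_g-P$ and $\hat M=M_{g,r}+2P$. Their determinants are constant multiples of those of $\mathcal L_g$ and $M_{g,r}$ on $\mathbb H_0$.

On $\Omega_2$ the matrices $g$, $r$ and $\Psi(r)$ are within $C\varepsilon_0$ of $\mathbb 1$, and $\|\Psi-P\|\le C\varepsilon_0$. Hence $\|\hat M-2\|\le C\varepsilon_0\le1$ for small $\varepsilon_0$.

Condition on $\xi=(U,\operatorname{tr}g)$. Then $g$ and $r$ both range over translates of $\mathbb H_0$, and $\mathcal L_g\,dr+M_{g,r}\,dg=0$. So $g\mapsto r$ is a local diffeomorphism on $\Omega_2$. It is also injective there. If $g_1$ and $g_2$ give the same $r$, then, because $\mathcal L_g$ is quadratic in $g$,
$$
0=\tfrac12(M_{g_1,r}+M_{g_2,r})(g_1-g_2),
$$
and this forces $g_1=g_2$.

Restricted to $\Omega_2$, the conditional law of $r$ thus has a density proportional to $e^{\Lambda(g(r),r,U)}$, where
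$$
\Lambda(g,r,U)=2(k-1)N\operatorname{Tr}\log g-kN\operatorname{Tr}g^2+\log\det\mathcal J+\log|\det\hat{\mathcal L}|-\log|\det\hat M| .\tag{S4}
$$

#### 2. Derivatives of the determinants

In the next lemma $g,r,U$ are treated as independent variables with Hilbert–Schmidt norms.

**Lemma 3.** *At a point coming from $\Omega_2$ we have $|\partial_g\Lambda[Z]|\le CkN\|Z\|_1$. The second derivative of $\Lambda$ in two unit directions, at most one of which moves $U$, has modulus at most $CkN$.*

*Proof.* This is immediate for the first two terms of (S4). Let $T$ be one of $\mathcal J,\hat{\mathcal L},\hat M$, so that $\|T^{-1}\|\le2$. Apart from a constant operator, $T$ is a fixed sum of products of bounded factors. Each factor is $\Psi$, $\Psi^\dagger$, or left or right multiplication by one of the matrices
$$
g,\qquad r,\qquad\Psi(r),\qquad\Psi^\dagger(g^2).
$$

The maps $\Psi$ and $\Psi^\dagger$ are bounded in every Schatten norm and satisfy the analogue of (S1). By duality,
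$$
\|\dot\Psi(X)\|_1+\|\dot\Psi^\dagger(X)\|_1\le C\|X\|_2|\dot U|.
$$
Hence the first derivatives of the four matrices have bounded Hilbert–Schmidt norm, and the admitted second derivatives have bounded trace norm. Their derivatives in the $g$-direction $Z$ have trace norm at most $C\|Z\|_1$.

Multiplication by a matrix $Y$ is a superoperator with Schatten norm $N^{1/p}\|Y\|_p$. Moreover,
$$
\|\dot\Psi\|_2\le2\kappa\sum_a\|\dot U_a\|_2\|U_a\|_2\le2\kappa\sqrt N|\dot U|.
$$
Hölder's inequality now gives
$$
\|\partial T\|_2\le C\sqrt N,\qquad\|\partial\partial'T\|_1\le CN,\qquad\|\partial_gT[Z]\|_1\le CN\|Z\|_1 .
$$
Insert these bounds into $\partial\log|\det T|=\operatorname{Tr}(T^{-1}\partial T)$ and its derivative. ∎

#### 3. The second derivative of $g(r)$

Differentiating $\Lambda(g(r),r,U)$ twice produces the term $\partial_g\Lambda[g'']$. A Hilbert–Schmidt bound on $g''$ would lose a factor $\sqrt N$ here. To avoid this loss, define on $\Omega_2$
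$$
\Xi=(kN)^{-1}\nabla_g\Lambda,\qquad\Theta=(\hat M^\dagger)^{-1}\Xi .
$$
By (S1) and (S2), $\|\dot g\|_2+\|\dot r\|_2+|\dot U|\le C|\dot V|$. Lemma 3 then gives $\|\Xi\|\le C$ and $\|\dot\Xi\|_2\le C|\dot V|$.

The equation for $\Theta$ reads
$$
\Xi=\Psi(r)g\Theta+\Theta g\Psi(r)-\tfrac12\big\{g,\Psi(\{r,\Theta\})\big\}+2P\Theta .
$$
Differentiating it gives $\|\dot\Theta\|_2\le C(1+\|\Theta\|)|\dot V|$. Its right side differs from $2\Theta-2(\Phi-P)\Theta$ by at most $C\varepsilon_0\|\Theta\|$ in operator norm. We now fix $\varepsilon_0$ so that $C\varepsilon_0\le1$ here as well.

Lemma 2 then applies to $\Theta$. For a suitable constant $C_2$, the set
$$
\Omega_3=\{V\in\Omega_2:\|\Theta\|<C_2\}
$$
is therefore ample. This is the last condition on $k_0$.

Fix $\xi$ and move $r$ along a line with direction $X\in\mathbb H_0$. Primes denote derivatives along this line. Differentiating $\mathcal L_g(r)=0$ gives $\hat Mg'=-\mathcal L_gX$ and $\hat Mg''=-Q$, where
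$$
Q=2g'\Psi(r)g'-\{\Psi^\dagger(g'^2),r\}+2M_{g,X}(g').
$$
Thus $\|g'\|_2\le C|X|_H$. Hölder's inequality gives $\|Q\|_1\le C|X|_H^2$, and hence $\|g''\|_2\le C|X|_H^2$. On $\Omega_3$ we obtain
$$
|\partial_g\Lambda[g'']|=kN|\operatorname{Tr}\Theta Q|\le CkN|X|_H^2.
$$
Together with Lemma 3 this yields
$$
\big|\partial_X^2\,\Lambda(g(r),r,U)\big|\le CkN|X|_H^2 .\tag{S5}
$$

#### 4. Proof of the Proposition

Let $\eta_0$ be the radius belonging to $\Omega_3$, and let $\mathcal N$ be the $\eta_0/4$-neighbourhood of $\Omega_3^\circ$. The function
$$
\big(1-16\operatorname{dist}(V,\mathcal N)^2/\eta_0^2\big)_+
$$
is $C$-Lipschitz and becomes convex after adding $16|V|^2/\eta_0^2$. Mollify it at radius $\eta_0/4$. The result is a smooth function $0\le\theta\le1$ with compact support in $\Omega_3$. It equals one on $\Omega_3^\circ$ and satisfies $|\nabla\theta|\le C$ and $\operatorname{Hess}\theta\ge-C$.

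Along the lines used above, $|V'|=\|g'\|_2$ and $|V''|=\|g''\|_2$. Hence $\theta'^2\le C|X|_H^2$ and $\theta''\ge-C|X|_H^2$. These bounds remain true after the rescaling (8).

Let $f_\xi$ be the density of the conditional law of $x$ restricted to $\Omega_3$. By (S5) and (8), we have $|\partial_X^2\log f_\xi|\le C|X|_H^2$ for all $X\in\mathbb H$, on the open set where $f_\xi>0$. Define
$$
F=\mathbb E_\xi[\theta^2f_\xi],\qquad\tilde F=\mathbb E_\xi f_\xi .
$$
The function $F$ is a Gaussian in the trace direction times the push-forward of a smooth, compactly supported density under the submersion $V\mapsto r$. It is therefore a Schwartz function. Finally,
$$
(\partial_X+t)^2(\theta^2f_\xi)=f_\xi\Big[\big(2\theta'+\theta((\log f_\xi)'+t)\big)^2+2\theta\theta''-2\theta'^2+\theta^2(\log f_\xi)''\Big]\ge-C|X|_H^2f_\xi .
$$
Averaging over $\xi$ proves (9). ∎

#### 5. Consequences

Optimizing (9) over $t$ gives
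$$
(\partial_XF)^2/F\le\partial_X^2F+C|X|_H^2\tilde F,
$$
where the left side is zero if $F=0$. Integration and the Cauchy–Schwarz inequality yield
$$
\int\frac{(\partial_XF)^2}{F}\le C|X|_H^2,\qquad\int|F(x+X)-F(x)|\,dx\le C|X|_H .\tag{S6}
$$

The projection $\Pi_i=e_ie_i^\dagger$ has $|\Pi_i|_H=1$. On a single line in this direction the same argument gives $\sup F\le\int|F'|\le C\int\tilde F$. So for every measurable $\psi\ge0$,
$$
\int\psi F\le C\,\mathbb E\int_{\mathbb R}\psi(x+v\Pi_i)\,dv.\tag{S7}
$$

We also have, for the gaps $s_n(x)$ and all $t>0$,
$$
\int\operatorname{tr}(x^2)\,\tilde F\le CW_H,\qquad\int\#\{n:s_n(x)\le t\}\,F\le CN^2t.\tag{S8}
$$
The first bound follows from (S2) and (S3).

For the second we use the argument of Combes, Germinet and Klein [18]. Let $n_I$ and $n_I^{(i)}$ count the eigenvalues in an interval $I$ of $x$ and of its minor without row and column $i$. Interlacing gives
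$$
n_I(n_I-1)\le\sum_i\langle e_i,1_I(x)e_i\rangle\,n_I^{(i)}.
$$
Rank-one spectral averaging states that $\int\langle e_i,1_I(x+v\Pi_i)e_i\rangle dv=|I|$. By (S7),
$$
\int n_I(n_I-1)F\le C|I|\sum_i\mathbb E\,n_I^{(i)}.
$$
Summing over $I=[jt,(j+2)t)$, $j\in\mathbb Z$, proves the bound.

### D. The Wigner–Dyson regime

We prove GUE statistics whenever there are numbers $W=W_N$ with
$$
W\to\infty,\qquad W\le N,\qquad\|H\|\le CN/W,\qquad W_H\le CW.\tag{S9}
$$
We couple two Dyson Brownian motions by a common noise, as in [19]. The order-preserving structure of their gaps was used by Tsai [20]. Counting sign changes between coupled stationary processes is Liggett's method for the exclusion process [21].

#### 1. The force on the eigenvalues

It suffices to work under the probability measure $F\,dx/\int F$. Let $\lambda_1<\dots<\lambda_N$ be the eigenvalues of $x/\sqrt W$, with gaps $s_i$. Rescale $F$ and $\tilde F$ accordingly and average them over unitary conjugations. The resulting functions satisfy
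$$
(\partial_X+t)^2F_*\ge-a^2\|X\|_2^2\tilde F_*,\qquad a^2=CN^2/W.\tag{S10}
$$
The joint density of the eigenvalues is
$$
\nu(\lambda)\propto\prod_{i<j}(\lambda_j-\lambda_i)^2F_*(\operatorname{diag}\lambda).
$$
Put $\beta_i=\partial_i\log F_*(\operatorname{diag}\lambda)$ and $v_i=\sum_{j\ne i}(\lambda_i-\lambda_j)^{-1}$. Then $\nabla\log\nu=2v+\beta$.

Summing the analogue of (S6) over an orthonormal basis of $\mathbb H$ gives $\mathbb E|\beta|^2\le2N^2a^2$. We have the identities
$$
|v|^2=-\operatorname{div}v=\sum_{i\ne j}(\lambda_i-\lambda_j)^{-2}.
$$
Since $\nu v$ vanishes where eigenvalues meet, integration by parts gives $\mathbb E|v|^2=-\mathbb E\,v\cdot\beta$. Hence
$$
\mathbb E\sum_{i\ne j}(\lambda_i-\lambda_j)^{-2}\le\mathbb E|\beta|^2\le2N^2a^2.\tag{S11}
$$

Take $X=e_ie_{i+1}^\dagger+e_{i+1}e_i^\dagger$. At $\operatorname{diag}\lambda$, second-order perturbation theory gives $\partial_X^2F_*=2F_*(\beta_{i+1}-\beta_i)/s_i$. By (S10), the negative part obeys
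$$
(\beta_{i+1}-\beta_i)_-\le a^2s_i\,\tilde F_*/F_* .\tag{S12}
$$

Fix a small $\varepsilon>0$. For $p\in[\varepsilon N,2\varepsilon N]$ put $p'=N+1-p$. By (S11) we can choose $p$ so that
$$
\mathbb E\Big(|\beta_i|+\sum_{j\ne i}|\lambda_i-\lambda_j|^{-1}\Big)\le C_\varepsilon Na\qquad\text{for }i=p,p'.
$$
Both $|\lambda_p|$ and $|\lambda_{p'}|$ are at most $(\sum_i\lambda_i^2/\varepsilon N)^{1/2}$. So (S8) gives
$$
\mathbb E\big[(\lambda_{p'}-\lambda_p)\tilde F_*/F_*\big]\le C_\varepsilon .\tag{S13}
$$

Let $J=\{p,\dots,p'\}$ and $n=|J|$. For $i\in J$ define
$$
\chi_i=\beta_i+2\sum_{j\notin J}\frac1{\lambda_i-\lambda_j},\qquad \mathcal V=\sum_{i=p}^{p'-1}|\chi_{i+1}-\chi_i|.
$$
The sum over $j\notin J$ is monotone in $i$. The total variation of $\beta$ on $J$ equals $\beta_{p'}-\beta_p+2\sum(\beta_{i+1}-\beta_i)_-$. The choice of $p$, (S12) and (S13) therefore give
$$
\mathbb E\,\mathcal V\le C_\varepsilon(Na+a^2)\le C_\varepsilon N^2/\sqrt W .\tag{S14}
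$$

#### 2. Coupling with GUE spectra

For $\ell>0$ let $(\mu_i)_{i\in J}$ be ordered points with density proportional to
$$
\prod_{i<j}(\mu_j-\mu_i)^2\exp\big(-|\mu|^2/2n\ell^2\big).
$$
This is a GUE spectrum whose gaps $h_i$ are of order $\ell$ in the bulk. Put
$$
w_i=s_i-h_i,\qquad c_{ij}=\frac2{(\lambda_i-\lambda_j)(\mu_i-\mu_j)},
$$
and define, with sums over $j\in J$,
$$
q_{il}=\sum_{j>l}(c_{i+1,j}-c_{ij})\quad(i<l),\qquad q_{il}=\sum_{j\le l}(c_{ij}-c_{i+1,j})\quad(i>l).
$$
All summands are positive. If $i\ne l$ lie in an interval $I$ of gap indices, keeping only the term $j=l+1$ or $j=l$ gives
$$
q_{il}\ge\frac{2h_i}{(\sum_Is)(\sum_Ih)^2}.\tag{S15}
$$

**Lemma 4.** *For any finite set of scales $\ell$, the corresponding GUE spectra can be coupled with $\lambda$ so that, for each $\ell$,*
$$
\mathbb E\,\mathcal D_\ell\le\mathbb E\,\mathcal V+C/\ell,\qquad\mathcal D_\ell=\sum_{i,l:\ w_i>0>w_l}q_{il}|w_l| .
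$$

*Proof.* Extended by zero, $\nu$ is a $C^1$ density with integrable gradient. It is a stationary solution of the Fokker–Planck equation with drift $\nabla\log\nu\in L^1(\nu)$. The superposition principle [22, Theorem 2.5] states that a solution with integrable coefficients is the family of time marginals of a solution of the associated martingale problem. So there is a process
$$
d\lambda_i=\sqrt2\,d\mathcal B_i+(2v_i+\beta_i)\,d\tau
$$
with law $\nu$ at every time, where $\mathcal B$ is a Brownian motion.

For each $\ell$ solve, with the same noise,
$$
d\mu_i=\sqrt2\,d\mathcal B_i+\Big(\sum_{j\in J\setminus\{i\}}\frac2{\mu_i-\mu_j}-\frac{\mu_i}{n\ell^2}\Big)d\tau,\qquad i\in J.
$$
This equation has a strong solution without collisions, and the GUE law above is stationary [23]. Start from that law, independently of $(\lambda,\mathcal B)$.

The differences $y_i=\lambda_i-\mu_i$ are absolutely continuous. For almost every time,
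$$
\frac{dy_i}{d\tau}=\sum_{j\in J\setminus\{i\}}c_{ij}(y_j-y_i)+\chi_i+\frac{\mu_i}{n\ell^2}.
$$
The sum equals $\sum_lb_{il}w_l$, where $b_{il}=\sum_{j>l}c_{ij}$ for $i\le l$ and $b_{il}=-\sum_{j\le l}c_{ij}$ for $i>l$. Thus
$$
\frac{dw_i}{d\tau}=\sum_lq_{il}w_l+\chi_{i+1}-\chi_i+\frac{h_i}{n\ell^2},\qquad q_{il}=b_{i+1,l}-b_{il}.
$$
This formula extends the definition of $q$ to the diagonal.

The column sums $\sum_iq_{il}=b_{p',l}-b_{p,l}$ are negative, and the off-diagonal entries are positive. Summing over the indices with $w_i>0$ therefore gives
$$
\frac d{d\tau}\sum_i(w_i)_+\le-\mathcal D_\ell+\mathcal V+\frac{\mu_{p'}-\mu_p}{n\ell^2}.
$$
The last term has mean at most $C/\ell$. Integrate over $[0,T]$, take expectations and divide by $T$. For large $T$, the joint law at a uniformly chosen time is the required coupling. ∎

#### 3. Identification of the statistics

We use two facts about the GUE. First, any fixed number of consecutive bulk gaps, multiplied by the local density, converge in law to those of the sine process. This is classical after averaging over the index [23]. By [11, Theorem 2.2] it holds uniformly for single indices at distance at least $\varepsilon n$ from the ends.

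Second, the Hessian of minus the logarithm of the GUE density dominates the quadratic form $2\sum_i(z_{i+1}-z_i)^2/h_i^2$. The Brascamp–Lieb inequality [24] therefore gives, for functions $f$ of the gaps,
$$
\operatorname{Var}f\le\tfrac12\,\mathbb E\sum_i\Big(\frac{\partial f}{\partial\log h_i}\Big)^2.\tag{S16}
$$
A Poincaré inequality implies exponential concentration [16]. So $\log(h_i/\ell)$ has exponential tails about its median, which is bounded in the bulk.

Choose $L=\lceil\log^2W\rceil$ and the scales
$$
\ell_j=\frac{e^{j\varepsilon}}{NW^2},\qquad0\le j\le j_*,
$$
where $j_*$ is the first index with $\ell_{j_*}\ge W^{1/4}/N$. Then $j_*=O_\varepsilon(\log W)$. Apply Lemma 4, and write $h^{(j)}$ for the gaps at scale $\ell_j$.

Discard $\varepsilon N$ indices at each end of $J$, and cut the rest into windows of $L$ consecutive gaps. Call a window $I$ *good* if the following hold.

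1. All $i\in I$ satisfy $1/(NW)\le s_i\le W^{1/8}/N$.
2. For all $j$ and all $i\in I$, we have $L^{-C}\le h_i^{(j)}/\ell_j\le L^{C}$.
3. For all $j$, the averages over $I$ of $\log h_i^{(j)}$ and of $\phi_i(h^{(j)})$ are within $\varepsilon$ of their means.

By (S8) and (S13), the expected number of windows violating condition 1 is at most $C_\varepsilon NW^{-1/8}=o(N/L)$. By (S16), with $C$ large, a given window violates condition 2 or 3 with probability $O_{\varepsilon,\phi}(j_*/L)=o(1)$.

In a good window, let $j$ be the largest index for which $s_i>h_i^{(j)}$ for some $i\in I$. Conditions 1 and 2 show that it exists and that $j<j_*$. By maximality,
$$
s_l\le h_l^{(j+1)}\qquad\text{for all }l\in I.
$$

Suppose that also $s_l<e^{-\varepsilon}h_l^{(j)}$ for some $l\in I$. By (S15) and condition 2, the window then contributes at least $L^{-C'}/\ell_j$ to $\mathcal D_{\ell_j}$. By Lemma 4 and (S14), the expected number of such windows is at most
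$$
L^{C'}\sum_j\big(\ell_j\,\mathbb E\mathcal V+C\big)\le C_\varepsilon L^{C'}\big(NW^{-1/4}+\log W\big)=o(N/L).
$$

In every remaining good window,
$$
e^{-\varepsilon}h_l^{(j)}\le s_l\le h_l^{(j+1)}\qquad\text{for all }l\in I .
$$
The means of $\log h_l^{(j+1)}$ and $\log h_l^{(j)}$ differ by exactly $\varepsilon$. By condition 3, the average of $|\log s_l-\log h_l^{(j+1)}|$ over $I$ is then at most $4\varepsilon$.

The average of $\phi_i(s)$ over such a window is therefore within $C_\phi\varepsilon+o(1)$ of its sine-process value. The indices outside these windows have expected proportion $O(\varepsilon)+o(1)$. Letting $N\to\infty$ and then $\varepsilon\to0$ proves GUE statistics under (S9). ∎

### E. The Poisson regime

Group the levels of $H$ into *clusters* by joining neighbours at distance less than $N^{\delta/2}$. We prove the conclusions of part (c) under the assumption that, for a fixed $m_0$,
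$$
\text{every cluster has at most }m_0\text{ levels, and all but }o(N)\text{ levels are singletons.}\tag{S17}
$$
Constants may now depend on $\delta$ and $m_0$. Note that (S17) implies $W_H\le C$.

#### 1. Off-diagonal entries

For $i\ne j$, (S2) gives
$$
x_{ij}=\frac{\sqrt{kN}\,(\mathcal Er)_{ij}}{1+i(E_i-E_j)}.
$$
As in Lemma 2, the entry $(\mathcal Er)_{ij}$ is a $C$-Lipschitz function on $\Omega_2^\circ$.

Conjugating all $V_a$ by $\mathbb 1-2\Pi_i$ preserves their law and the set $\Omega_2^\circ$, and it reverses the sign of this entry. Lipschitz extensions of its real and imaginary parts are therefore nonnegative with probability at least $1/3$, and likewise nonpositive. By concentration, outside an event of probability $e^{-c\log^2N}$,
$$
|x_{ij}|\le t_{ij}:=\frac{\log N}{1+|E_i-E_j|}\qquad\text{for all }i\ne j.\tag{S18}
$$

Let $\mathcal C(i)$ be the cluster of $i$. For a fixed $\sigma<1$ close enough to one, (S17) gives
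$$
\sum_{j\notin\mathcal C(i)}t_{ij}^\sigma\le CN^{1-\sigma-\sigma\delta/2}\log N\le N^{-\delta/4}.\tag{S19}
$$

#### 2. Localization

We use the fractional moment method of Aizenman and Molchanov [25], with (S7) in place of independence. Let $z=E+i\eta$ with $\eta=N^{-4}$. For a set $Y$ of indices, let $G^Y$ be the resolvent at $z$ of the corresponding submatrix of $x$. For $i\in Y$ put
$$
S_i(Y)=\mathbb E\sum_{j\in Y}|G^Y_{ij}|^\sigma.
$$
The Schur complement formulas read
$$
G^Y_{ii}=\frac1{x_{ii}-\Sigma},\qquad G^Y_{ij}=-G^Y_{ii}\sum_{l\in Y\setminus i}x_{il}G^{Y\setminus i}_{lj}\quad(j\ne i),
$$
where $\Sigma$ does not depend on $x_{ii}$.

If $\psi\ge0$ does not depend on $x_{ii}$, then $\int|G^Y_{ii}|^\sigma\psi F\le C\,\mathbb E\psi$. To see this, split at $|x_{ii}-\Sigma|=1$ and apply (S7) to the singular part.

Resolvent entries are at most $N^4$. Hence the mass missing from $F$ and the failure of (S18) contribute $o(1)$, and
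$$
S_i(Y)\le C+C\sum_{l\in Y\setminus i}t_{il}^\sigma\,S_l(Y\setminus i).
$$
Let $S^{(q)}$ be the maximum of $S_i(Y)$ over pairs with $|Y\cap\mathcal C(i)|\le q$, and put $S^{(0)}=0$. By (S19),
$$
S^{(q)}\le C+C(\log N)S^{(q-1)}+CN^{-\delta/4}S^{(m_0)} .
$$
Iterating $m_0$ times and absorbing the last term gives $S^{(m_0)}\le(\log N)^C$, uniformly in $E$.

Now let $G$ be the full resolvent, and let $i$ be a singleton. The quantity $\psi=\sum_{j\ne i}|G_{ij}/G_{ii}|^2$ does not depend on $x_{ii}$. Since $\operatorname{Im}G_{ii}=\eta|G_{ii}|^2(1+\psi)$, we have
$$
0\le\operatorname{Im}G_{ii}-\eta|G_{ii}|^2\le\operatorname{Im}G_{ii}\,\min(1,\psi^{\sigma/2}).
$$
The integral of $\operatorname{Im}G_{ii}$ over $x_{ii}$ is $\pi$. So (S7), (S18) and (S19) give
$$
\int\big(\operatorname{Im}G_{ii}-\eta|G_{ii}|^2\big)F\le C\,\mathbb E\min(1,\psi^{\sigma/2})\le N^{-\delta/5}.\tag{S20}
$$

Let $\lambda_n$ and $u_n$ be the eigenvalues and eigenvectors of $x$. Then
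$$
\frac1\pi\int_{\mathbb R}\big(\operatorname{Im}G_{ii}-\eta|G_{ii}|^2\big)dE=1-\sum_{n,n'}\frac{4\eta^2|u_n(i)|^2|u_{n'}(i)|^2}{(\lambda_n-\lambda_{n'})^2+4\eta^2}.
$$
Average the left side over $i$ and integrate it against $F$. The non-singletons contribute $o(1)$ by (S17). For singletons, the range $|E|\le N^{\delta/10}$ contributes $o(1)$ by (S20). The remaining range contributes $o(1)$ by the first bound in (S8) and Chebyshev's inequality.

By the second bound in (S8), all gaps exceed $N^{-3}$ with probability $1-o(1)$. The terms with $n\ne n'$ then sum to at most $4N^{-2}$. This proves
$$
\frac1N\sum_{n,i}|u_n(i)|^4\to1\quad\text{in probability}.\tag{S21}
$$

#### 3. Independent displacements

Two eigenvectors cannot both have weight greater than $1/2$ on the same site. So (S21) provides a permutation $n\mapsto i_n$, depending on $x$, such that $N^{-1}\sum_n|u_n(i_n)|^2\to1$ in probability.

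Fix $T$. Let $\vartheta_1,\dots,\vartheta_N$ be independent of $x$ and of each other, with density $e^{-|\vartheta|/T}/2T$. Put
$$
D=\frac1N\sum_i\vartheta_i\Pi_i,\qquad D'=\frac1N\sum_n\vartheta_{i_n}u_nu_n^\dagger .
$$
Since $\mathbb E|D|_H\le CT/\sqrt N$, (S6) shows that the laws of $x$ and $x+D$ are $o(1)$ apart in total variation. Also
$$
N\,\mathbb E_\vartheta\|D-D'\|_2^2=\frac{4T^2}N\sum_n\big(1-|u_n(i_n)|^2\big)\to0\quad\text{in probability}.
$$
By the Hoffman–Wielandt inequality, the ordered eigenvalues of $N(x+D)$ and of $N(x+D')$ differ by $o(1)$ in mean square.

By (S8), the expected proportion of gaps of $N(x+D)$ below $t$ is at most $Ct+o(1)$. Hence the averages (5) for $x+D$ and $x+D'$ differ by $o(1)$ in probability.

It remains to treat the points $N\lambda_n+\vartheta_{i_n}$, which are independent given $x$. This is a finite version of Dobrushin's theorem on random displacements [26]. Condition on $x$ with $\operatorname{tr}x^2\le K^2$. By (S8), this excludes an event of probability at most $C/K^2+o(1)$.

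The intensity of the points is
$$
\varrho(y)=\frac1{2T}\sum_ne^{-|y-N\lambda_n|/T},
$$
and $\log\varrho$ is $1/T$-Lipschitz. Cut the line into intervals of $\varrho$-mass $L$, discarding one remainder. Call an interval long if its length exceeds $\sqrt T$.

At most $2NT^{-1/4}+2$ long intervals meet $[-T^{1/4}N,T^{1/4}N]$. The mass outside this range is at most $N(K^2T^{-1/2}+o(1))$. The long intervals thus carry a proportion at most $2LT^{-1/4}+K^2T^{-1/2}+o(1)$ of the mass.

Each point falls into a given short interval with probability at most $T^{-1/2}$. On that interval $\varrho$ is constant up to a factor $e^{1/\sqrt T}$. By Le Cam's inequality, the points in it are within $CLT^{-1/2}$ in total variation of a homogeneous Poisson process with $L$ expected points. Their number has second moment at most $L^2+L$.

The law of large numbers for independent exponential gaps now applies in each short interval. The expected distance of (5) from its Poisson value is at most
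$$
C_\phi\big(LT^{-1/4}+K^2T^{-1/2}\big)+\epsilon_\phi(L)+o(1),
$$
where $\epsilon_\phi(L)\to0$ as $L\to\infty$. Let $N$, $T$, $L$ and $K$ tend to infinity in this order. This proves Poisson statistics under (S17). ∎

### F. Sampling of the Hamiltonian and of the Kossakowski matrix

#### 1. Regular Hamiltonians

Restrict to the event $\|H_0\|\le C$. Cover $[-C,C]$ by overlapping intervals of length $2t$. By (4), the expected number of $j$-tuples of levels of $H_0$ with diameter at most $t$ is at most $C_j'N^jt^{j-1}$.

For $j=2$ this gives $\mathbb EW_H\le1+CN/(1+\omega)$. If $\omega=o(N)$, put $W=N/(1+\omega)$. By Markov's inequality, (S9) holds with probability arbitrarily close to one when its constant is large enough. Conditioning on $H$ and applying Sec. D proves part (b).

Suppose that $\omega\ge N^{1+\delta}$. A cluster with at least $j$ levels contains a $j$-tuple whose diameter, in the units of $H_0$, is at most $jN^{-1-\delta/2}$. The expected number of such tuples is $O(N^{1-(j-1)\delta/2})$. It is $o(N)$ for $j=2$ and $o(1)$ for a large fixed $j$. So (S17) holds with probability tending to one, and Sec. E proves part (c).

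Both arguments tolerate multiplication of $H$ by a random factor in $[1/2,2]$. They therefore cover a GUE matrix with fixed $\operatorname{Tr}H^2$, as used in [2].

#### 2. Traceless jump operators with fixed total rate

Let $k=N^2-1$ and $\Gamma=\operatorname{diag}(\gamma_a)$. In a traceless orthonormal basis, take the Kossakowski matrix
$$
N\,\mathsf G\Gamma\mathsf G^\dagger/\operatorname{Tr}\mathsf G\Gamma\mathsf G^\dagger,
$$
where $\mathsf G$ is a complex Ginibre matrix of order $k$. The Wishart ensemble of [2] is the case $\Gamma=\mathbb 1$.

The resulting generator $\mathcal L^\sharp$ can be realized with the jump operators $V_a^0=V_a-\operatorname{tr}(V_a)\mathbb 1$ and the rates $\gamma_a/z_0$, where $z_0=N^{-1}\sum_a\gamma_a\|V_a^0\|_2^2$. If $\mathcal L_D$ is the dissipative part of (1), then
$$
\mathcal L^\sharp=-i[H,\cdot]+z_0^{-1}\Big(\mathcal L_D-\tfrac12[Y-Y^\dagger,\cdot]\Big),\qquad Y=\sum_a\gamma_a\overline{\operatorname{tr}V_a}\;V_a^0 .
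$$

Write $O_P$ for bounds in probability. The variable $z_0$ has mean $1-N^{-2}$ and variance $O(N^{-4})$. Given the traces, $Y$ is distributed as $(\sum_a\gamma_a^2|\operatorname{tr}V_a|^2)^{1/2}V_1^0$, so $\|Y\|=O_P(N^{-2})$. Hence $\|\mathcal L^\sharp-\mathcal L\|=O_P(N^{-2})$. In particular, $\mathcal L^\sharp$ is invertible on $\mathbb H_0$, with bounded inverse, with probability tending to one.

Since $\mathcal L^\sharp\mathbb 1=z_0^{-1}\mathcal L\mathbb 1$, its rescaled steady state obeys
$$
r^\sharp-\mathbb 1=z_0^{-1}(\mathcal L^\sharp)^{-1}\mathcal L(r-\mathbb 1).
$$
Thus $\|r^\sharp-r\|_2=O_P(N^{-2})\|r-\mathbb 1\|_2$, which transfers part (a). In the units (8),
$$
\|x^\sharp-x\|_2=O_P\big(N^{-3/2}W_H^{1/2}\big).
$$
The root mean square displacement of the eigenvalues is therefore $O_P(N^{-3/2})$. By (S8), the expected proportion of gaps below $t/N$ is at most $Ct+o(1)$. So the averages (5) have the same limits.

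In regime (c) we have $W_H\le C$, and hence $\|x^\sharp-x\|=O_P(N^{-3/2})$. Eigenvectors whose two adjacent gaps exceed $t/N$ then change by $o(1)$, which transfers (S21). This completes the proof of the Theorem. ∎

---

## References

[1] T. Prosen and M. Žnidarič, *Eigenvalue statistics as an indicator of integrability of nonequilibrium density operators*, Phys. Rev. Lett. **111**, 124101 (2013).

[2] S. Denisov, T. Laptyeva, W. Tarnowski, D. Chruściński, and K. Życzkowski, *Universal spectra of random Lindblad operators*, Phys. Rev. Lett. **123**, 140403 (2019).

[3] T. Can, *Random Lindblad dynamics*, J. Phys. A **52**, 485302 (2019).

[4] T. Can, V. Oganesyan, D. Orgad, and S. Gopalakrishnan, *Spectral gaps and mid-gap states in random quantum master equations*, Phys. Rev. Lett. **123**, 234103 (2019).

[5] L. Sá, P. Ribeiro, and T. Prosen, *Spectral and steady-state properties of random Liouvillians*, J. Phys. A **53**, 305303 (2020).

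[6] M. Hontarenko, W. Tarnowski, S. Denisov, and K. Życzkowski, *Beyond the lemon: Spectra of random Lindblad operators with a Hamiltonian component*, arXiv:2610.19261.

[7] L. Sá, P. Ribeiro, and S. Denisov, *What we talk about when we talk about dissipative quantum chaos*, arXiv:2605.21628.

[8] L. Sá, P. Ribeiro, T. Can, and T. Prosen, *Spectral transitions and universal steady states in random Kraus maps and circuits*, arXiv:2007.04326.

[9] M. Parfenov and I. Burmistrov, *Spectrum of the steady-state distribution function of disordered Lindbladian fermions at large channel number*, arXiv:2610.38805.

[10] R. Kukulski, I. Nechita, Ł. Pawela, Z. Puchała, and K. Życzkowski, *Generating random quantum channels*, J. Math. Phys. **62**, 062201 (2021).

[11] L. Erdős and H.-T. Yau, *Gap universality of generalized Wigner and β-ensembles*, J. Eur. Math. Soc. **17**, 1927 (2015).

[12] A. Figalli and A. Guionnet, *Universality in several-matrix models via approximate transport maps*, Acta Math. **217**, 81 (2016).

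[13] *Bulk universality for polynomials of Wigner matrices*, arXiv:2612.10014.

[14] V. Oganesyan and D. A. Huse, *Localization of interacting fermions at high temperature*, Phys. Rev. B **75**, 155111 (2007).

[15] A. D. Mirlin, Y. V. Fyodorov, F.-M. Dittes, J. Quezada, and T. H. Seligman, *Transition from localized to extended eigenstates in the ensemble of power-law random banded matrices*, Phys. Rev. E **54**, 3221 (1996).

[16] M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, Providence, 2001).

[17] G. Pisier, *Random matrices and subexponential operator spaces*, Israel J. Math. **203**, 223 (2014).

[18] J.-M. Combes, F. Germinet, and A. Klein, *Generalized eigenvalue-counting estimates for the Anderson model*, J. Stat. Phys. **135**, 201 (2009).

[19] P. Bourgade, L. Erdős, H.-T. Yau, and J. Yin, *Fixed energy universality for generalized Wigner matrices*, Comm. Pure Appl. Math. **69**, 1815 (2016).

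[20] L.-C. Tsai, *Infinite dimensional stochastic differential equations for Dyson's model*, Probab. Theory Relat. Fields **166**, 801 (2016).

[21] T. M. Liggett, *Coupling the simple exclusion process*, Ann. Probab. **4**, 339 (1976).

[22] D. Trevisan, *Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients*, Electron. J. Probab. **21**, no. 22 (2016).

[23] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010), Secs. 4.2 and 4.3.

[24] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976), Theorem 4.1.

[25] M. Aizenman and S. Molchanov, *Localization at large disorder and at extreme energies: an elementary derivation*, Comm. Math. Phys. **157**, 245 (1993).

[26] R. L. Dobrushin, *On the Poisson law for the distribution of particles in space*, Ukrain. Mat. Zh. **8**, 127 (1956).
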